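# Sum-of-Squares Lower Bounds for the Threshold Minimum Node Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denial of service attack on a replicated service succeeds once enough servers are cut off from a client. Duan, Jafarian, Al-Shaer and Xu modeled the cheapest such attack by the Threshold Minimum Node Cut (TMNC) problem and proposed an $O(\sqrt n)$-approximation based on linear programming. We prove unconditional limits on how far the sum-of-squares (Lasserre) hierarchy can improve their relaxation. For every $\varepsilon>0$ we construct explicit unit-cost instances whose integrality gap is at least $n^{1/4-\varepsilon}$ after $\Omega_\varepsilon(\log n/\log\log n)$ levels, even when the budget is lifted as a constraint. The exponent matches that of the best known algorithm for instances of this type. It was previously attained for the weaker Sherali–Adams hierarchy. We also prove a gap of $n^{1/5-\varepsilon}$ after $n^{\Omega_\varepsilon(1)}$ levels. Both bounds hold for Minimum $k$-Union, where the best sum-of-squares gap stated earlier is $n^{1/18-\varepsilon}$.

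## I. Introduction

Flooding attacks such as Crossfire [2] disable a service by removing the routes that lead to it. If the service is replicated, the attacker may choose which replicas to isolate. Duan, Jafarian, Al-Shaer and Xu [1] describe this choice by the *Threshold Minimum Node Cut (TMNC)* problem: in a graph with $n$ nodes, delete nodes of least total cost so that at least $l$ of $k$ service nodes lose their connection to a client.

The difficulty is that service nodes share cuts. Suppose that $S_1,S_2,S_3$ each reach the client through both of the relays $r_1,r_2$, while $S_4$ uses only $r_3$. Then $S_4$ depends on the fewest relays, but for $l=3$ the best attack ignores it and deletes $r_1$ and $r_2$.

The paper [1] gives a linear programming algorithm with a stated ratio of $O(\sqrt n)$ and leaves better bounds as future work. Duan [3] later treated the edge version and some planar cases. The standard way to strengthen such a program is the sum-of-squares hierarchy, and we ask how much it can gain.

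On graphs like the example, TMNC is essentially the set minimum cover problem of [1], also called Minimum $k$-Union: choose $l$ of $k$ sets so that their union is smallest. Chlamtáč, Dinitz and Makarychev [4] gave an $O(k^{1/4+\varepsilon})$-approximation for it. We quote this only for sets of size $k^{o(1)}$, the case confirmed in their revised version. They showed that the exponent is optimal under a "dense versus random" conjecture. They also proved a gap of $\tilde\Omega(\sqrt k)$ for the basic semidefinite program, and of $k^{1/4-\varepsilon}$ for $\Omega_\varepsilon(\log k/\log\log k)$ rounds of Sherali–Adams. Chlamtáč and Manurangsi [5] extended the latter to all densities and to a lifted budget.

Less was known for sum-of-squares. Rajendran [6], building on Bhaskara et al. [7], obtained a gap of $n^{1/18-\varepsilon}$ at level $n^{\Omega(\varepsilon)}$. Jones et al. [8] reached the conjectured threshold for Densest $k$-Subgraph. Their instances have sets of size two, and their parameters would give at most the exponent $1/8$ here.

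Our results are as follows. (1) Explicit instances of TMNC have gap $n^{1/4-\varepsilon}$ at level $\Omega_\varepsilon(\log n/\log\log n)$. Their service nodes have polylogarithmic degree, so the algorithm of [4] applies, and no constant level of the hierarchy improves on its exponent. (2) Random instances have gap $n^{1/5-\varepsilon}$ at level $n^{\Omega_\varepsilon(1)}$. These results concern the hierarchy. They use no complexity assumption and do not assert NP-hardness.

Both proofs use the equivalence class argument of Grigoriev [9] and Schoenebeck [10] for linear equations. The main new step is to apply it to an unknown *linear map*, and to measure an equation by its *matrix rank* instead of its number of variables. The graph in (1) is the expander of Kalev and Ta-Shma [12]. The rank bounds come from the Wronskian argument of Guruswami and Kopparty [13] and from the finiteness of the Wronski map, due to Eisenbud and Harris [14]. Result (2) uses constraints from linear codes as in [7], [11], with random coefficients that make cancellations rarer.

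Section II defines the relaxation and gives the common tools. Section III proves (1), Section IV proves (2), and Section V discusses future work.

## II. The TMNC Problem and Its Relaxations

An instance has a graph $G=(V,E)$, an undeletable client $A$, a set $\Gamma$ of $k$ service nodes, and a threshold $l$. All our costs are $1$. A deleted service node counts as disconnected. Our bounds also hold if service nodes are undeletable, since this only raises the optimum $OPT$ and our relaxed solutions never delete one.

The program of [1] has a variable $X_v$ for "$v$ is deleted" and a variable $Y_v$ for "$v$ is deleted or cut off". We set $X_A=Y_A=0$. With a budget $B$, the constraints are

$$X_u+Y_v-Y_u\ge0\ \text{ for all adjacent }u,v,\qquad \sum_{f\in\Gamma}Y_f-l\ge0,\qquad B-\sum_vX_v\ge0. \tag{1}$$

**Definition II.1.** A *level $d$ solution with budget $B$* is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $2d+2$ in these variables such that:

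- $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[(Z^2-Z)g]=0$ for every variable $Z$ and $\deg g\le 2d$;
- $\tilde{\mathbb E}[g^2]\ge0$ for $\deg g\le d+1$;
- $\tilde{\mathbb E}[cg^2]\ge0$ for every constraint $c\ge0$ in (1) and $\deg g\le d$.

If one exists, the *gap at level $d$* is at least $OPT/B$.

Taking $g=1$ gives $\tilde{\mathbb E}[\sum_v X_v]\le B$. So our bounds also apply when the cost is only an objective.

We use *three-layer graphs*. The client is adjacent to a set of *relays*, each service node is adjacent to some relays, and there are no other edges. Every relay has a service neighbor. A set $W$ of relays *covers* a service node if it contains all of that node's neighbors. A cut disconnects exactly the service nodes that it deletes or covers. With undeletable service nodes this is Minimum $k$-Union. The deletable case reduces to it by trying every number of deleted service nodes.

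### A. Solutions from abelian groups

Let $H$ be a finite abelian group with a nonnegative integer *weight* satisfying $|0|=0$, $|-\omega|=|\omega|$ and $|\omega+\omega'|\le|\omega|+|\omega'|$. Fix a set $\mathcal N\subseteq H$ of *null* elements. We call it *$w$-closed* if $0\in\mathcal N=-\mathcal N$ and the sum of two null elements, each of weight at most $w$, is null. In this section $\mathcal N$ is $w$-closed and $w\ge2d+2$.

The group algebra $\mathbb R[H]$ has a basis $\chi_\omega$ with $\chi_\omega\chi_{\omega'}=\chi_{\omega+\omega'}$ and $\chi_0=1$. Put $\chi_\omega^*=\chi_{-\omega}$, and call $\xi$ *symmetric* if $\xi^*=\xi$. The weight of $\xi$ is the largest weight in its support. Define a linear functional $L$ by $L(\chi_\omega)=1$ for null $\omega$ and $L(\chi_\omega)=0$ otherwise. We use two relations on elements of weight at most $1$:

- $\xi\equiv\xi'$ if $\xi-\xi'$ is a linear combination of terms $\chi_\omega-\chi_{\omega'}$ with $|\omega|,|\omega'|\le1$ and $\omega-\omega'$ null.
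- $\xi\preceq\xi'$ if $L((\xi'-\xi)\theta\theta^*)\ge0$ for all $\theta$ of weight at most $d$.

**Lemma II.2.** (a) $L(\theta\theta^*)\ge0$ if $\theta$ has weight at most $w/2$. (b) If $\xi\equiv\xi'$, then $\xi\preceq\xi'\preceq\xi$. (c) Every symmetric idempotent $P$ of weight at most $1$ satisfies $P\succeq0$.

*Proof.* (a) On elements of weight at most $w/2$, having a null difference is an equivalence relation. For $\theta=\sum\theta_\omega\chi_\omega$ we therefore have

$$L(\theta\theta^*)=\sum_{\text{classes }C}\Big(\sum_{\omega\in C}\theta_\omega\Big)^2. \tag{2}$$

(b) Let $|\omega|,|\omega'|\le1$, let $\omega-\omega'$ be null, and let $|\sigma|\le2d$. By closedness, $\omega+\sigma$ is null exactly when $\omega'+\sigma$ is.

(c) We have $P\theta\theta^*=(P\theta)(P\theta)^*$, so (a) applies. ∎

The next lemma turns one moment bound into a lifted constraint.

**Lemma II.3.** Let $M$ be the number of elements of $H$ of weight at most $d$. Let $\xi$ be symmetric of weight at most $1$, and let $j\ge2$ be even with $2d+j\le w$. If $\Lambda>0$ and $M\cdot L(\xi^j)\le\Lambda^j$, then $-2\Lambda\preceq\xi\preceq2\Lambda$.

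*Proof.* By (2), $\|\theta\|=L(\theta\theta^*)^{1/2}$ is a seminorm on elements of weight at most $w/2$. Let $\theta$ have weight at most $d$, and put $\zeta=\xi^{j/2}$. For each class $C$ that meets the support of $\theta$, choose $\omega_C\in C$ in that support and let $c_C=\sum_{\omega\in C}\theta_\omega$. Equation (2) gives $\|(\chi_\omega-\chi_{\omega_C})\zeta\|=0$ for every $\omega\in C$ in the support. Hence

$$\|\theta\zeta\|\le\sum_C|c_C|\,\|\chi_{\omega_C}\zeta\|=\|\zeta\|\sum_C|c_C|\le\sqrt M\,\|\zeta\|\,\|\theta\|.$$

Squaring gives $L(\xi^j\theta\theta^*)\le\Lambda^j\|\theta\|^2$.

The polynomial $\Lambda+\Lambda^{1-j}t^j-t$ is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $j/2$. Substitute $\pm\xi$ for $t$, multiply by $\theta\theta^*$, and use Lemma II.2(a). This yields $\pm L(\xi\theta\theta^*)\le2\Lambda\|\theta\|^2$. ∎

For a subgroup $S$ of $H$, let $P(S)=|S|^{-1}\sum_{\omega\in S}\chi_\omega$. This is a symmetric idempotent. If $S\subseteq S'$, then $P(S)P(S')=P(S')$, so $P(S)-P(S')$ is also one.

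**Lemma II.4.** In a three-layer graph, suppose each service node $f$ has a subgroup $S_f$ whose elements have weight at most $1$. Suppose each relay $e$ adjacent to $f$ has a subgroup $S_{f,e}\subseteq S_f$, and that $P(S_{f,e})\equiv P(S_{f',e})$ for any two service neighbors $f,f'$ of $e$. Put $y_f=P(S_f)$, and put $x_e=P(S_{f,e})$ for one chosen neighbor $f$. If

$$\sum_fy_f\succeq l\qquad\text{and}\qquad\sum_ex_e\preceq B,$$

then there is a level $d$ solution with budget $B$.

*Proof.* Substitute $X_e=Y_e=x_e$, $X_f=0$ and $Y_f=y_f$, and then apply $L$. Every variable becomes an idempotent, and a polynomial of degree $t$ becomes a symmetric element of weight at most $t$. With Lemma II.2(a), this gives the first two conditions of Definition II.1.

The left side of an adjacency constraint becomes $0$, $x_e$, $y_f$, or $x_e-y_f\equiv P(S_{f,e})-P(S_f)$. Each is $\succeq0$ by Lemma II.2(b) and (c). The other two constraints hold by assumption. ∎

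## III. Integrality Gap Results of TMNC

Fix a rational $\beta\in(0,1)$ and a number $0<\eta\le\beta(1-\beta)$ with $1/\eta$ an integer. Let $m$ be a large integer for which

$$a=\beta m,\qquad m'=m-a,\qquad b=(1-\beta)m'+\eta m,\qquad d=\eta^4m/216$$

are integers. Note that $b\le m'$. Let $p$ be a prime with $m^{12/\eta^2}\le p\le2m^{12/\eta^2}$.

The service nodes are the elements of the space $U$ of polynomials in $\mathbb F_p[z]$ of degree less than $m$. The relays are the elements of $\mathbb F_p\times\mathbb F_p^a$. As in [12], the node $f$ is adjacent to the $p$ relays

$$\big(\alpha;\ f(\alpha),f'(\alpha),\dots,f^{(a-1)}(\alpha)\big),\qquad\alpha\in\mathbb F_p.$$

Thus $k=p^m$ and $n\le2k$. We set $l=p^a=k^\beta$. Two polynomials share their relay at $\alpha$ exactly when their difference lies in

$$K_\alpha=\{u\in U:(z-\alpha)^a\mid u\}.$$

In particular, each relay has $p^{m-a}$ service neighbors.

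### A. The cost of a cut

The following is a weak form of the expansion theorem of [12]. We include a proof by their method.

**Lemma III.1.** Let $h=\lfloor p/(2m^2)\rfloor$. A set $W$ of fewer than $h^a$ relays covers at most $|W|$ service nodes.

*Proof.* Since $|W|<h^a$, there is a nonzero polynomial $Q_0(T_0,\dots,T_{a-1})$, of degree less than $h$ in each variable, that vanishes at $J$ for every $(\alpha;J)\in W$. While $Q_i$ is not constant, let $Q_{i+1}$ be its derivative in the variable of largest index that occurs in it. This derivative is nonzero because $h<p$. The sequence reaches a nonzero constant within $ah\le p/2$ steps.

Write $Q_i[f]=Q_i(f,f',\dots,f^{(a-1)})\in\mathbb F_p[z]$. Its degree is at most $ahm\le p/2$. If $W$ covers $f$, then $Q_0[f]$ has $p$ roots and is zero. So we can choose an index $i=i(f)$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. For each of the at least $p/2$ points $\alpha$ with $Q_{i+1}[f](\alpha)\ne0$, assign to $f$ the pair consisting of $i$ and the relay of $f$ at $\alpha$.

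There are at most $(p/2)|W|$ pairs, so it suffices to show that none is assigned twice. Suppose $f\neq g$ both receive $(i,(\alpha;J))$. Let $T_t$ be the last variable of $Q_i$. Changing one argument at a time gives

$$0=Q_i[g]-Q_i[f]=\sum_{u=0}^t(g-f)^{(u)}F_u,$$

where $F_u\in\mathbb F_p[z]$ and $F_u(\alpha)=(\partial Q_i/\partial T_u)(J)$. In particular $F_t(\alpha)\ne0$. Let $g-f$ vanish to order exactly $o$ at $\alpha$, so $t<a\le o<p$. The term $u=t$ has order exactly $o-t$, and all other terms have higher order. This is a contradiction. ∎

### B. Polynomials with multiple roots

Fix $\alpha_1,\dots,\alpha_r\in\mathbb F_p$, not necessarily distinct, and $N\ge\max(r,1)$. Call $(g_1,\dots,g_N)\in U^N$ *admissible* if $g_i\in K_{\alpha_i}$ for $i\le r$ and, for each $\alpha$, the $g_i$ with $i\le r$ and $\alpha_i=\alpha$ are linearly independent.

We use two standard facts over an algebraically closed field [15]. First, a finite intersection of a projective variety with a linear subspace has at most as many points as the degree of the variety. Second, the Grassmannian of $s$-dimensional subspaces of an $m$-dimensional space has Plücker degree equal to the number of standard Young tableaux of shape $s\times(m-s)$. This is at most $s^{sm}$, since a tableau is determined by the row of each entry.

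**Lemma III.2.** If an admissible tuple spans a space of dimension $s$, then $sm\ge r(a-N)$. The number of admissible tuples whose span has dimension $s$ is at most

$$p^{\,sm-ra+2N^2}\,N^{Nm}.$$

The same statements hold with $(m',b)$ in place of $(m,a)$.

*Proof.* If $s=0$, then $r=0$ and the claims are clear. Otherwise let $\Delta$ be the Wronskian of a basis of the span, that is, the determinant whose columns list the derivatives of orders $0,\dots,s-1$ of the basis elements. Up to a scalar, it depends only on the span. Its degree is less than $sm$.

We have $\Delta\ne0$. Indeed, for a monic basis with distinct degrees, its leading coefficient is the Vandermonde determinant of those degrees, and $m<p$. This argument also works over $\overline{\mathbb F}_p$.

Suppose $\alpha$ occurs $r_\alpha$ times among the $\alpha_i$. Extend the corresponding $g_i$ to a basis. Each of their columns is divisible by $(z-\alpha)^{\max(0,a-s)}$. So $\Delta$ is divisible by the fixed polynomial $\prod_\alpha(z-\alpha)^{r_\alpha\max(0,a-s)}$, whose degree is at least $r(a-N)$. This proves the first claim. It also leaves at most $p^{sm-ra+N^2}$ choices for $\Delta$.

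The Wronskian is a linear function of the Plücker coordinates. Over $\overline{\mathbb F}_p$, the subspaces whose Wronskian is a scalar multiple of a given $\Delta$ form the intersection of the Grassmannian with a linear space. This intersection misses the hyperplane of that space on which the Wronskian is zero. It is therefore finite, and has at most $s^{sm}\le N^{Nm}$ points.

Finally, each subspace contains at most $p^{N^2}$ tuples. We used only $a\le m<p$, so the proof applies to $(m',b)$. ∎

### C. The relaxed solution

Let $U'$ be the space of polynomials of degree less than $m'$, and let $K'_\alpha=\{v\in U':(z-\alpha)^b\mid v\}$. We take $H=U\otimes U'$, the group of $m\times m'$ matrices, with rank as the weight.

A *generator* is a matrix $u\otimes v$ with $u\in K_\alpha$ and $v\in K'_\alpha$ for the same $\alpha$. The *length* of $\omega$ is the least number of generators with sum $\omega$, or infinity if there is no such sum. We call $\omega$ null if its length is at most $\eta m/4$.

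To see the purpose, imagine a surjective linear map $\Psi$ from $U$ to the dual of $U'$ with $(\Psi u)(v)=0$ for every generator. Its kernel would consist of $l$ service nodes that use only $p^{a+b-m'}$ relays at each $\alpha$. For small $\eta$, Lemma III.1 excludes such a map. We show that equations of low rank cannot detect this.

We will use Sylvester's inequality. If $u_1,\dots,u_N$ span $s$ dimensions and $v_1,\dots,v_N$ span $s'$ dimensions, then

$$\operatorname{rank}\sum_{i=1}^Nu_i\otimes v_i\ge s+s'-N. \tag{3}$$

**Lemma III.3.** A null matrix of length $r$ has rank at least $\eta r/2$. Consequently the null matrices are $w$-closed for $w=\eta^2m/16$.

*Proof.* Let $r\ge1$, and take a shortest expression $\omega=\sum_{i\le r}u_i\otimes v_i$ with points $\alpha_i$. For each $\alpha$, the $u_i$ with $\alpha_i=\alpha$ are independent. Otherwise we could expand one of them in the others and merge terms, since $K'_\alpha$ is a subspace. The same holds for the $v_i$. So both tuples are admissible, with $N=r$. Lemma III.2 and (3) give

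$$\operatorname{rank}\omega\ge r\Big(\frac{a-r}m+\frac{b-r}{m'}-1\Big)=r\Big(\frac{\eta m-r}{m'}-\frac rm\Big)\ge\frac{\eta r}2,$$

where we used $m'\le m$ and $r\le\eta m/4$.

Two null matrices of rank at most $w$ thus have length at most $\eta m/8$ each, and their sum is null. ∎

Both the threshold and the budget will be controlled by the symmetric element

$$\kappa=\sum_{v\in U'}P(U\otimes v)=p^{-m}\sum_{f\in U,\,v\in U'}\chi_{f\otimes v}.$$

**Lemma III.4.** $1\preceq\kappa\preceq2k^{2\eta}$.

*Proof.* The term $v=0$ equals $1$, and the other terms are symmetric idempotents of weight $1$. This gives the lower bound.

For the upper bound, put $j=2d/\eta=\eta^3m/108$ and $N_0=3j/\eta=\eta^2m/36$. Then $j$ is even and $2d+j\le w$. The number $p^{jm}L(\kappa^j)$ counts the sequences $(f_i,v_i)_{i\le j}$ for which $\sum_i f_i\otimes v_i$ is null.

Given such a sequence, put in front of it a shortest list of generators that cancels this sum. By Lemma III.3 the list has $r\le2j/\eta$ terms. We obtain admissible tuples in $U$ and in $U'$, each with $N=r+j\le N_0$ entries. Let their spans have dimensions $s$ and $s'$.

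The total sum is zero, so (3) gives $s\le r+j-s'$. Lemma III.2 and $N\le\eta m$ give $s'\ge r(b-N)/m'\ge(1-\beta)r$. Therefore

$$\begin{aligned}sm+s'm'-r(a+b)&\le jm+r(m-a-b)-s'(m-m')\\&\le jm+r\big((1-\beta)m'-b\big)\ \le\ jm.\end{aligned}$$

For fixed $r,s,s'$ and $\alpha_1,\dots,\alpha_r$, Lemma III.2 now bounds the number of pairs of tuples by $p^{jm+4N_0^2}m^{2N_0m}$. There are at most $(N_0+1)^3\le p$ choices of $r,s,s'$ and at most $p^{N_0}$ choices of the points. Since $m\le p^{\eta^2/12}$,

$$L(\kappa^j)\le p^{6N_0^2}\,p^{\eta^2N_0m/6}=p^{\eta jm/2}\,p^{\eta jm/2}=k^{\eta j}.$$

There are at most $k^{2d}=k^{\eta j}$ matrices of rank at most $d$. So Lemma II.3 applies with $\Lambda=k^{2\eta}$. ∎

**Theorem III.5.** For every rational $\beta\in(0,1)$ and $\varepsilon>0$, there are $\delta>0$ and an infinite explicit family of unit-cost three-layer instances with $n\le2k$, $l=k^\beta$ and service degree $(\log n)^{O(1)}$, such that

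1. $OPT\ge k^{\beta-\varepsilon}$, and
2. there is a solution with budget $k^{\beta^2+\varepsilon}$ at a level $d\ge\delta\log n/\log\log n$.

*Proof.* Use the construction above with $\eta\le\varepsilon/4$. Since $\log n=\Theta(m\log m)$, the degree $p$ and the level $d$ are as claimed.

By Lemma III.1, a cut with $c<h^a$ nodes disconnects at most $c<l$ service nodes, counting those that it deletes. As $h\ge p^{1-\eta}$, we get $OPT\ge h^a\ge k^{\beta-\eta}$.

For the second claim we apply Lemma II.4. Let $S_f=f\otimes U'$. If $e$ is the relay of $f$ at $\alpha$, let $S_{f,e}=f\otimes K'_\alpha$. When $f$ and $g$ share this relay, $(f-g)\otimes v$ is a generator for every $v\in K'_\alpha$. Averaging over $v$ gives $P(S_{f,e})\equiv P(S_{g,e})$.

The threshold constraint follows from

$$\sum_fy_f=p^{-m'}\sum_{f,v}\chi_{f\otimes v}=l\kappa\succeq l.$$

For the budget, replace each $x_e$ by the average of $P(S_{f,e})$ over the $p^{m-a}$ service neighbors of $e$. Since $|K'_\alpha|=p^{m'-b}$,

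$$\sum_ex_e\equiv p^{a-m}\sum_{\alpha,f}P(f\otimes K'_\alpha)=p^{a+b-m'}\sum_\alpha\sum_{v\in K'_\alpha}P(U\otimes v)\preceq p^{a+b-m'+1}\kappa.$$

We have $a+b-m'=(\beta^2+\eta)m$. Lemma III.4 bounds the last expression by $2p\,k^{\beta^2+3\eta}$, which is at most $k^{\beta^2+\varepsilon}$ for large $m$. ∎

**Corollary III.6.** For every $\varepsilon>0$, TMNC and Minimum $k$-Union have gap at least $n^{1/4-\varepsilon}$ at level $\Omega_\varepsilon(\log n/\log\log n)$, for infinitely many $n$.

*Proof.* Apply Theorem III.5 with $\beta=1/2$ and with $\varepsilon/3$ in place of $\varepsilon$. ∎

## IV. TMNC in Random Graphs

The rank of a matrix in Section III is at most $m$, which limits the level. With Hamming weight in place of rank, we reach polynomially many levels at a smaller exponent.

Fix $0<\eta\le1/10$ with $1/\eta$ an integer. Let $D=5/\eta$, and let $q$ be a large prime. There are $k=\lfloor q^{5-\eta}\rfloor$ service nodes and $D$ groups of $q^3$ relays. We set $l=\lfloor k/(2q^2)\rfloor$. For each service node $f$ and each $i\in\{1,\dots,D\}$, choose a neighbor $e(f,i)$ in group $i$ and a multiplier $\rho_{f,i}\in\mathbb F_q\setminus\{0\}$. All choices are uniform and independent.

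Let $H=(\mathbb F_q^2)^\Gamma$, where the weight is the number of nonzero blocks. For an array $t=(t_{f,i})$ over $\mathbb F_q$, let $\partial t\in H$ have the block $\sum_it_{f,i}\,(1,i)$ at $f$. The *length* of $t$ is its number of nonzero rows. We call $t$ *balanced* if

$$\sum_{(f,i):\,e(f,i)=e}\rho_{f,i}\,t_{f,i}=0\qquad\text{for every relay }e.$$

The null elements are the $\partial t$ with $t$ balanced and of length at most $R=q^{\eta/(2D)}/(4D)$.

**Lemma IV.1.** With probability $1-o(1)$, the null elements are $w$-closed for $w=\eta R/32$, and for every $s$ at most $q^{4s}$ of them have weight $s$.

*Proof.* We count balanced arrays of length $r+s$ with $|\partial t|=s$, where $1\le r+s\le R$. Such an array has $r$ nonzero rows that give a zero block and $s$ rows that give a nonzero block. There are at most $(2^Dk)^{r+s}$ ways to choose these rows and their supports.

Let $c\le D(r+s)$ be the total size of the supports. Any two of the vectors $(1,i)$ are independent. So each of the $r$ rows has at least three nonzero entries and obeys two independent equations. Hence $c\ge3r+s$, and at most $q^{c-2r}$ arrays fit the choice.

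Fix one of them. If it is balanced, its nonzero entries, grouped by relay, form $v\le c/2$ groups with zero weighted sums. There are at most $c^c$ partitions into groups. A given partition arises in this way with probability at most $q^{-3(c-v)}(q-1)^{-v}\le2^cq^{-2c}$. The expected count is therefore at most

$$\big(k(4DR)^D\big)^{r+s}q^{-5r-s}\le q^{4s-\eta(r+s)/2}.$$

By Markov's inequality, all the counts are at most $q^{4s-\eta(r+s)/4}$, except with probability at most $\sum_{u\ge1}(u+1)q^{-\eta u/4}=o(1)$.

Summing over $r$ bounds the number of null elements of weight $s\ge1$, and the case $s=0$ is trivial. Moreover, a count can be nonzero only if $r+s\le16s/\eta$. So a null element of weight at most $w$ comes from a balanced array of length at most $R/2$. Balanced arrays form a vector space, which gives closedness. ∎

**Theorem IV.2.** For every $\varepsilon>0$, there are $\delta>0$ and infinitely many unit-cost three-layer instances of constant service degree whose gap at level $\lfloor n^\delta\rfloor$ is at least $n^{1/5-\varepsilon}$.

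*Proof.* Take $\eta\le\varepsilon$ and put $c_0=\lfloor q^{3-2\eta}\rfloor$. A fixed set of $c_0$ relays covers a given service node with probability at most $q^{-2\eta D}=q^{-10}$. The probability that some such set covers $c_0$ service nodes is at most $(Dq^3\cdot k\cdot q^{-10})^{c_0}=o(1)$. Outside this event, a cut of at most $c_0$ nodes disconnects fewer than $2c_0<l$ service nodes, so $OPT>c_0$.

By the Chernoff bound, with probability $1-o(1)$ every relay has at least $k/(2q^3)$ service neighbors. Fix an outcome with these properties and those of Lemma IV.1.

Let $S_f$ be the subgroup supported on block $f$. For $e=e(f,i)$, let $S_{f,e}$ consist of the multiples of $(1,i)$ in that block. Suppose $e(f,i)=e(g,i)=e$ with $f\ne g$. For each $\alpha\in\mathbb F_q$, the array with $t_{f,i}=\alpha/\rho_{f,i}$, $t_{g,i}=-\alpha/\rho_{g,i}$ and zeros elsewhere is balanced. Averaging over $\alpha$ gives $P(S_{f,e})\equiv P(S_{g,e})$.

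Put $d=\lfloor w/58\rfloor$ and $j=56d$. We count the sequences of $j$ elements of weight one that have a given sum of weight $s$. Group their positions by block. There are $s$ groups on the support of the sum, and $u\le(j-s)/2$ further groups, each of which cancels.

There are at most $j^j$ ways to assign positions to groups. Each assignment allows at most $k^uq^{2(j-s-u)}\le q^{4(j-s)}$ choices of blocks and values. By Lemma IV.1, at most $(j+1)j^jq^{4j}\le(2jq^4)^j$ sequences have a null sum.

Now let $\xi$ be symmetric and supported on elements of weight one, with coefficients in $[0,\gamma]$ for some $\gamma>0$. Then $L(\xi^j)\le(2j\gamma q^4)^j$. At most $(kq^2)^d\le q^{j/8}$ elements have weight at most $d$, and $4j\le q^{1/8}$. Lemma II.3 gives

$$-\gamma q^{17/4}\preceq\xi\preceq\gamma q^{17/4}. \tag{4}$$

We have $\sum_fy_f=k/q^2+\xi$ for such a $\xi$ with $\gamma=q^{-2}$. So (4) gives $\sum_fy_f\succeq k/q^2-q^{9/4}\succeq l$.

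Next, replace each $x_e$ by the average of $P(S_{f,e})$ over its service neighbors. A nonzero element lies in at most one $S_{f,e}$. Thus $\sum_ex_e\equiv Dq^2+\xi'$, where (4) applies to $\xi'$ with $\gamma=2q^2/k$. It follows that $\sum_ex_e\preceq(D+1)q^2$.

Lemma II.4 now gives a level $d$ solution with budget $(D+1)q^2$. For large $q$ we have $n\le q^5$, so the gap is at least $c_0/((D+1)q^2)\ge n^{1/5-\eta}$. Also $d=\Omega_\eta(q^{\eta^2/10})$, so we may take $\delta=\eta^2/100$. ∎

## V. Future Work

The two constructions suggest the following questions.

- Does the gap $n^{1/4-\varepsilon}$ survive polynomially many levels? The solution in Section III imitates a subspace, which is determined by $a<m$ service nodes. A different solution appears to be needed.
- Can the gap of Corollary III.6 be obtained with constant service degree? The relaxed solution survives if only some points $\alpha$ are kept, but Lemma III.1 needs many of them.
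- Can linear equations measured by rank be used in a reduction that proves worst-case hardness with the exponent $1/4$?
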